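\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{corol}[theor]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\f}{\mathbf f}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Optimal convergence rates of underparameterized gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow (GF) can learn $d$-dimensional targets with $W<d$ parameters, even with $W=2$. We determine how fast it can do so. For Lipschitz models, the optimal decay of the loss is $t^{-(W-1)/d}$. No model converges faster on a set of targets of positive Lebesgue measure, and for any target distribution some smooth model attains this rate with probability arbitrarily close to 1. If the model is instead designed for a prescribed training time $T$, the optimal loss is of the strictly smaller order $T^{-W/(d-W)}$. We then show that the first rate is a case of a general law: by time $t$, a convergent model can learn $\frac{W-1}{2}\log_2t$ bits of the target, to leading order, and no more. This gives the optimal exponent for any distribution of dimension above $W$ in a separable Hilbert space, and the optimal rate for Gaussian targets with a power-law spectrum. The results also hold for gradient descent with a constant step satisfying the sufficient decrease condition.
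\end{abstract}

\section{Introduction}

The number of parameters does not by itself limit the accuracy of a model. Neural networks of fixed size with suitable activations approximate all continuous functions \citep{maiorov,yarotsky21,shen}. The required weights can be very large; see \citet{fan} for explicit upper bounds. These results do not say whether training finds such weights, and the optimization error of fixed-size networks is listed as an open problem by \citet{li}.

\citet{yarotsky24} showed that a small number of parameters does not prevent training either, provided that we may design the model.

\begin{theor}[\citealt{yarotsky24}]\label{th:source}
For any Borel probability measure $\mu$ on $\R^d$ and any $\delta>0$ there is a $C^\infty$ map $\Phi:\R^2\to\R^d$ such that GF on the loss $\frac12\|\f-\Phi(\w)\|^2$, started at $\w=\mathbf 0$, drives the loss to zero for all targets $\f$ outside a set of $\mu$-measure less than $\delta$.
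\end{theor}

The proof slows down one parameter by an unspecified factor at each of infinitely many stages, and gives no rate. In contrast, much is known about the speed of training of large models. Wide networks fit finite data sets exponentially fast \citep{jacot}, and in infinite-dimensional problems their loss follows power laws with computable exponents \citep{velikanov}. Theorem~\ref{th:source} suggests that the real cost of having few parameters is training time, so we ask:
\begin{center}
\emph{How fast can the best model with $W$ parameters learn targets of dimension $d>W$?}
\end{center}
Rescaling the parameters rescales time, so the question needs a normalization. We require the model to be 1-Lipschitz in its parameters. Equivalently, its neural tangent kernel has operator norm at most 1. We assume nothing else about the architecture.

\textbf{Our contribution} is an answer with matching upper and lower bounds.
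\begin{enumerate}
\item For $2\le W<d$, the optimal rate is $L(t)\asymp t^{-(W-1)/d}$, with no logarithmic gap (Corollary~\ref{cor:lower} and Theorem~\ref{th:main}). Thus, removing a single parameter from the linear model with $W=d$ turns exponential convergence into convergence slower than $1/t$, however the model is redesigned.
\item For a training time $T$ known in advance, the optimal loss is of order $T^{-W/(d-W)}$ (Theorem~\ref{th:horizon}). No single model achieves this order along an unbounded sequence of times, except on a null set of targets.
\item For general target distributions, including infinite-dimensional ones, the optimal rate is governed by metric entropy. The error at time $t$ is essentially the error of the best description of the target by $\frac{W-1}2\log_2t$ bits (Theorems~\ref{th:lower} and~\ref{th:entropy}). For example, the optimal loss for Brownian targets is of order $1/(W\ln t)$.
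\end{enumerate}

Several ingredients have precedents. \citet{wojtowytsch} derive slow training from the slow growth of weights under GF, and \citet{petrova} relate Lipschitz parameterizations to entropy. Combining these ideas gives the volume bound of Theorem~\ref{th:horizon}(b). For convergent models we show that the relevant quantity is surface area, somewhat as for the thick embeddings of graphs of \citet{barzdin}. Other limits on training speed, thermodynamic or based on statistical queries, are given by \citet{seroussi} and \citet{singh}. Most of our work goes into the matching constructions. They keep from \citet{yarotsky24} the idea of pairing a hierarchy of target sets with a hierarchy of parameter regions, discarding targets near the cuts. They make gradient descent execute a query algorithm, as do the constructions of \citet{abbe}, where the number of parameters grows with the algorithm. Here infinitely many queries must be fitted into $\R^W$ with optimal use of space.

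Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:main} presents the optimal models in finite dimension, and Section~\ref{sec:general} treats general distributions. Section~\ref{sec:discuss} lists open questions. A letter in the heading of a statement points to the appendix containing its proof.

\section{The setting}\label{sec:setting}

We follow \citet{yarotsky24}. Targets $\f$ belong to a separable real Hilbert space $\HH$ of dimension $2\le d\le\infty$, for instance a subspace of $L^2$ with respect to the input distribution. A \emph{model} is a map $\Phi:\R^W\to\HH$ with a locally Lipschitz differential. The loss and GF are
\[
L_\f(\w)=\tfrac12\|\f-\Phi(\w)\|^2,\qquad \frac{d\w}{dt}=-\nabla L_\f(\w),\qquad \w(0)=\mathbf 0.
\]
We write $L_\f(t)=L_\f(\w(t))$ and denote the error by $E_\f(t)=\|\f-\Phi(\w(t))\|$. We always assume $W\ge2$, since one-parameter GF learns only a null set of targets in $\R^d$ \citep{yarotsky24}.

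A model is \emph{normalized} if it is 1-Lipschitz. Replacing $\Phi(\w)$ by $\Phi(\w/A)$ divides the Lipschitz constant by $A$ and slows GF down by $A^2$. Our exponents therefore apply to all Lipschitz models.

We also consider gradient descent (GD) with step $h\in(0,1]$:
\[
\w(t+h)=\w(t)-h\nabla L_\f(\w(t)),\qquad t=0,h,2h,\ldots,
\]
extended to all $t$ as a piecewise constant function. The value $h=0$ stands for GF. We call a trajectory \emph{stable} if $h=0$, or if every step satisfies the sufficient decrease condition $L_\f(t+h)\le L_\f(t)-\frac h2\|\nabla L_\f(\w(t))\|^2$. On a stable trajectory the error does not increase, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:length}
\|\w(t)-\w(s)\|\le\sqrt{t-s+1}\;E_\f(s),\qquad 0\le s\le t.
\end{equation}
In the lower bounds, $h\in[0,1]$ is arbitrary but fixed. The \emph{learnable set} $F_\Phi$ consists of the targets whose trajectory is stable and has $L_\f(t)\to0$.

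We denote by $\mathcal N(K,\epsilon)$ the least number of closed balls of radius $\epsilon$ that cover $K$, and by $U_R$ the closed ball of radius $R$ about $\mathbf 0$ in $\R^W$.

\section{General limits on the speed of learning}\label{sec:lower}

A ball of radius $R$ contains about $(R/\epsilon)^W$ parameter values distinguishable at accuracy $\epsilon$. A convergent model cannot make use of all of them, because its trajectories must eventually pass through the boundary of the ball without losing accuracy.

\begin{lemma}\label{lem:area}
Let $\Phi$ be normalized and $R,\epsilon>0$. Consider the targets $\f\in F_\Phi\setminus\Phi(\R^W)$ such that $\|\w(t)\|\le R$ and $E_\f(t)\le\epsilon$ for some $t$. They can be covered by $2W(1+2R/\epsilon)^{W-1}$ balls of radius $3\epsilon$.
\end{lemma}
\begin{proof}
The compact set $\Phi(U_R)$ does not contain $\f$, so the trajectory leaves $U_R$ after time $t$. Let $\w'$ be the point from which it first does so. Then $\|\f-\Phi(\w')\|\le\epsilon$. Moreover, $\w'$ is within $\epsilon$ of the sphere $\partial U_R$, since a step from $\w'$ has length at most $h\epsilon$. Thus $\f$ is within $3\epsilon$ of the image of a maximal $\epsilon$-separated subset of the sphere. By comparing volumes, such a subset has at most $(x+1)^W-(x-1)_+^W\le2W(x+1)^{W-1}$ points, where $x=2R/\epsilon$.
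\end{proof}

A rapidly decreasing loss also limits how far the trajectory can travel. This gives our general lower bound.

\begin{theor}\label{th:lower}
Let $\Phi$ be normalized. Let $\epsilon(t)>0$ tend to $0$, with $t^\beta\epsilon(t)$ eventually nondecreasing for some $0<\beta<\frac{W-1}{2W}$. Then the targets $\f\in F_\Phi$ satisfying $E_\f(t)\le\epsilon(t)$ for all large $t$ lie in an increasing union of compact sets $A_j$ such that, for each $j$,
\[
\mathcal N(A_j,3\epsilon(t))\le C\,t^{(W-1)/2}\quad\text{for all large }t.
\]
The constant $C$ depends only on $W$ and $\beta$.
\end{theor}
\begin{proof}
Take $j\ge1$ so large that $t^\beta\epsilon(t)$ is nondecreasing on $[j,\infty)$. Let $A_j'$ consist of the $\f\in F_\Phi\setminus\Phi(\R^W)$ with $E_\f(0)\le j$ and $E_\f(t)\le\epsilon(t)$ for all $t\ge j$. For $t\ge 2j$, split $[0,t]$ at $t/2,t/4,\ldots$, stopping at the point lying in $[j,2j)$. At these points $\epsilon(2^{-k}t)\le2^{k\beta}\epsilon(t)$, so for $\f\in A_j'$ Eq.~\eqref{eq:length} gives
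\[
\|\w(t)\|\le j\sqrt{2j+1}+\sqrt{2t}\,\epsilon(t)\sum_{k\ge1}2^{-k(1/2-\beta)}.
\]
Since $\sqrt t\,\epsilon(t)\to\infty$, this is at most $R=C_\beta\sqrt t\,\epsilon(t)$ for large $t$. Lemma~\ref{lem:area} now gives the required bound for $A_j'$. Also,
\[
\mathcal N(\Phi(U_j),\epsilon(t))\le(1+2j/\epsilon(t))^W=O(t^{\beta W})=o(t^{(W-1)/2}).
\]
Take $A_j$ to be the closure of $A_j'\cup\Phi(U_j)$. It is totally bounded and hence compact.
\end{proof}

\begin{corol}\label{cor:lower}
Let $2\le W<d<\infty$ and let $\Phi$ be normalized.
\begin{enumerate}
\item[(a)] For every $\eta>0$, the targets $\f\in F_\Phi$ with $\limsup_{t\to\infty}t^{(W-1)/d}L_\f(t)<\eta$ have Lebesgue measure at most $C_d\eta^{d/2}$. In particular, those with $L_\f(t)=o(t^{-(W-1)/d})$ form a null set.
\item[(b)] If $\alpha>\frac{W-1}{d-W+1}$, then almost every $\f\in F_\Phi$ has $L_\f(t)\ge t^{-\alpha}$ for all large $t$.
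\end{enumerate}
\end{corol}
\begin{proof}
For (a), take $\epsilon(t)=\sqrt{2\eta}\,t^{-(W-1)/(2d)}$. Each $A_j$ then has measure at most $C_d\eta^{d/2}$, and so does their increasing union.

For (b), note that $\Phi(\R^W)$ is null. Fix $\alpha'\in(\frac{W-1}{d-W+1},\alpha)$ and $j\ge1$. By Eq.~\eqref{eq:length} and Lemma~\ref{lem:area}, the learnable targets with $E_\f(0)\le j$ and $L_\f(t)\le t^{-\alpha'}$ have measure $O(t^{[W-1-\alpha'(d-W+1)]/2})$. This is summable over $t=2^k$. The claim follows from the Borel--Cantelli lemma and the monotonicity of the loss.
\end{proof}

Some power-law bound survives without normalization. Suppose that $\|D\Phi(\w)\|=O((1+\|\w\|)^k)$, as for a neural network with smooth Lipschitz activations on a finite data set. For GF, Lemma~\ref{lem:area} then holds for $R\ge1$ with $R$ replaced by $O(R^{k+1})$ in the count. Part (b) follows with the threshold for $\alpha$ multiplied by $k+1$.

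\section{Learning at the optimal rate}\label{sec:main}

Our main result is that the bound of Corollary~\ref{cor:lower}(a) is attained.

\begin{theor}[\ref{app:main}]\label{th:main}
Let $2\le W<d<\infty$, let $\mu$ be a Borel probability measure on $\R^d$, and let $\delta\in(0,1)$. There are a normalized $C^\infty$ model $\Phi:\R^W\to\R^d$, a set $K$ with $\mu(K)\ge1-\delta$ and a constant $C$ such that, for all $\f\in K$ and $h\in[0,1]$, the trajectory is stable and
\[
L_\f(t)\le C(1+t)^{-(W-1)/d},\qquad t\ge0.
\]
\end{theor}

\textbf{Example:} Let the target be a vector of $d$ independent standard normal labels. With $W=d$, a linear model reaches error $\epsilon$ in time $O(\ln(1/\epsilon))$. For convergent models, the optimal time is of order $\epsilon^{-4}$ when $W=d/2+1$, and of order $\epsilon^{-2d}$ when $W=2$.

We sketch the proof. Bisect a large cube along the coordinates in cyclic order. After $n$ binary queries the target is known to accuracy $r_n\asymp2^{-n/d}$. We make GF execute this decision tree.

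First, we draw a copy of the tree in the target space. Each branch is a curve that spirals toward its targets. Its distance to every target in the current cell decreases, and it visits each bisecting hyperplane in turn. The decreasing distance keeps GF moving.

Second, we draw a copy in the parameter space, with edges of depth $n$ thickened to tubes of radius $r_n$. The model maps each tube onto the corresponding piece of the spiral. Near the end of a tube the output lies in the bisecting hyperplane. A small perturbation normal to this hyperplane then pushes the trajectory to one side, depending on the answer to the query. A double-well potential amplifies the displacement and delivers the trajectory to the correct child tube.

Finally, we must arrange the tubes. The model is Lipschitz if branches that split at depth $k$ stay a distance of order $r_k$ apart. We direct the tubes along one coordinate and use the other $W-1$ coordinates in turn to store the answers. Making room for the $n$th answer moves a tube sideways by $O(r_n2^{n/(W-1)})$, so a length of this order suffices. The loss drops by order $r_n^2$ along the tube. The passage time is the squared length divided by this drop, which is $O(4^{n/(W-1)})$. Eliminating $n$ gives $L\asymp r_n^2\asymp t^{-(W-1)/d}$.

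If training stops at a known time, trajectories no longer need a way out. The tree can then fill a volume, and the exponent changes. We say that a trajectory \emph{reaches the loss $x$ by time $T$} if, for some $t\le T$, it is stable up to time $t$ and $L_\f(t)\le x$.

\begin{theor}[\ref{app:horizon}]\label{th:horizon}
Let $2\le W<d<\infty$.
\begin{enumerate}
\item[(a)] For $\mu,\delta$ as in Theorem~\ref{th:main}, there is a constant $C$ with the following property. For every $T\ge1$ there are a normalized $C^\infty$ model and a set $K$ with $\mu(K)\ge1-\delta$ such that, for all $\f\in K$ and $h\in[0,1]$, we have $E_\f(0)\le C$ and the trajectory reaches the loss $CT^{-W/(d-W)}$ by time $T$.
\item[(b)] For any normalized model, $B,T\ge1$ and $\eta\in(0,1]$, the targets with $E_\f(0)\le B$ whose trajectories reach the loss $\eta T^{-W/(d-W)}$ by time $T$ have Lebesgue measure at most $C_dB^W\eta^{(d-W)/2}$.
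\end{enumerate}
\end{theor}

Since $\frac W{d-W}>\frac{W-1}{d-W+1}$, Corollary~\ref{cor:lower}(b) shows that for absolutely continuous $\mu$ the model in part (a) has to change with $T$.

\section{General target distributions}\label{sec:general}

Theorem~\ref{th:lower} says that targets learned with error $\epsilon(t)$ can be described, to comparable accuracy, by $\frac{W-1}2\log_2t+O(1)$ bits. The next result is a converse. Its only assumption on the targets is a bound on covering numbers.

\begin{theor}[\ref{app:entropy}]\label{th:entropy}
Let $\mu$ be a Borel probability measure on a compact set $K\subset\HH$. Suppose that $\mathcal N(K,\epsilon_n)\le2^n$ for all $n\ge0$, where $\epsilon_n>0$, $\epsilon_n\to0$ and $\epsilon_n/2\le\epsilon_{n+1}\le\epsilon_n$. If $d<\infty$, suppose also that $(\epsilon_n)$ is a geometric sequence. Then for any $\theta,\delta\in(0,1)$ there are a constant $C$ and a set $K'$ with $\mu(K')\ge1-\delta$ such that the following holds.

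For every $W\ge2$ with $2^{n/W}\epsilon_n\to\infty$, there are a normalized $C^\infty$ model $\Phi:\R^W\to\HH$ and a time $t_*$ such that, for all $\f\in K'$ and $h\in[0,1]$, the trajectory is stable and
\[
E_\f(t)\le C\epsilon_{n(t)}\quad\text{for }t\ge t_*,\qquad\text{where } n(t)=\Big\lfloor(1-\theta)\frac{W-1}2\log_2t\Big\rfloor.
\]
\end{theor}

As a first application, we find the optimal exponent for a general Borel probability measure $\mu$ on $\HH$. Define its dimension by
\[
D(\mu)=\sup_{\delta\in(0,1)}\ \inf_{\substack{K\text{ compact}\\ \mu(K)\ge1-\delta}}\ \limsup_{\epsilon\to0}\frac{\ln\mathcal N(K,\epsilon)}{\ln(1/\epsilon)}.
\]
For instance, $D(\mu)=D$ if $\mu$ has a density on a $D$-dimensional smooth submanifold. Call $\alpha\ge0$ \emph{achievable} if, for each $\delta>0$, some normalized $W$-parameter model has $L_\f(t)=O(t^{-\alpha})$ under GF with probability at least $1-\delta$.

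\begin{corol}
If $2\le W<D(\mu)\le\infty$, the supremum of achievable exponents is $(W-1)/D(\mu)$.
\end{corol}
\begin{proof}
If $D'>D(\mu)$, there are compact sets of measure arbitrarily close to 1 that satisfy the covering assumption with $\epsilon_n=C2^{-n/D'}$. Applying Theorem~\ref{th:entropy} to the conditioned measures shows that $(1-\theta)(W-1)/D'$ is achievable.

Conversely, suppose that some $\alpha>(W-1)/D(\mu)$ is achievable. Choose $\alpha'$ strictly between $(W-1)/D(\mu)$ and $\min(\alpha,\frac{W-1}W)$. Theorem~\ref{th:lower} with $\epsilon(t)=t^{-\alpha'/2}$ gives compact sets of measure arbitrarily close to 1 with covering numbers $O(\epsilon^{-(W-1)/\alpha'})$. Hence $D(\mu)\le(W-1)/\alpha'$, a contradiction.
\end{proof}

For random functions of finite smoothness the optimal rate is logarithmic.

\begin{corol}
Let $\mu$ be a centered Gaussian measure on $\HH$ whose $k$th covariance eigenvalue is of order $k^{-1-2p}$, where $p>0$. Put $\Lambda(\f)=\limsup_{t\to\infty}(W\ln t)^{2p}L_\f(t)$ and let $\delta\in(0,1)$. There are constants $c,C>0$, independent of $W\ge2$, such that under GF every normalized model has $\Lambda(\f)\ge c$ almost surely, and some normalized model has $\Lambda(\f)\le C$ with probability at least $1-\delta$.
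\end{corol}
\begin{proof}
Work in the eigenbasis of the covariance. The density of the first $k$ coordinates is at most $(Ck^{1/2+p})^k$, and a ball of radius $\epsilon$ in $\R^k$ has volume at most $(C\epsilon/\sqrt k)^k$. So for a small $c_1$, every ball of radius $c_1k^{-p}$ in $\HH$ has measure at most $e^{-k}$. Apply Theorem~\ref{th:lower} with $\epsilon(t)=\frac{c_1}3(2W\ln t)^{-p}$ and take $k=\lceil W\ln t\rceil$. We get $\mu(A_j)=O(t^{(W-1)/2-W})$, so $\mu(A_j)=0$. This proves the lower bound.

Let $\f^{(j)}$ be the block of coordinates with indices in $[2^j,2^{j+1})$. Then $2^{2jp}\|\f^{(j)}\|^2$ has mean $O(1)$ and variance $O(2^{-j})$. By Chebyshev's inequality, the compact set given by $\|\f^{(j)}\|\le B2^{-jp}$ for all $j\ge0$ has measure at least $1-\delta/2$ for large $B$. Cover each block $j\le J$ to accuracy $2^{-Jp-(J-j)}$ and drop the other blocks. This uses $\sum_{j\le J}O(2^j(J-j+1))=O(2^J)$ bits and has error $O(2^{-Jp})$. So Theorem~\ref{th:entropy} applies with $\epsilon_n=C(n+n_0)^{-p}$.
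\end{proof}

Brownian motion in $L^2[0,1]$ corresponds to $p=1/2$.

\section{Discussion}\label{sec:discuss}

\paragraph{Main takeaways.} Parameters and training time can be exchanged at a definite rate: learning $n$ bits of the target takes time about $4^{n/(W-1)}$. The power $1/2$ in $t^{(W-1)/2}$ arises because GF must lower the loss in order to move. The loss of one parameter arises because convergent trajectories must leave every bounded region. Our constructions show that there is no further obstruction at this order. In particular, spurious local minima do not affect the optimal exponent. The constructions are artificial and use exact gradients, and their constants depend on $d$, $\mu$ and $\delta$.

\paragraph{Open questions.}\mbox{}

\emph{Acceleration.} Inequality~\eqref{eq:length} can fail for momentum methods and for GD without sufficient decrease. Can such methods attain the exponent $2(W-1)/d$?

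\emph{Higher derivatives.} In our models the Hessian of the loss is bounded along the relevant trajectories, but the second derivative of $\Phi$ is not globally bounded. We do not know whether a global bound changes the exponent.

\emph{Sharp constants.} For Gaussian targets with a power-law spectrum, is the optimal squared error asymptotically equal to Shannon's distortion-rate function at $\frac{W-1}2\log_2t$ bits? Theorem~\ref{th:entropy} gives this only up to a constant factor.

\appendix

\section{Executing a decision tree by gradient flow}\label{app:exec}

All three constructions rest on Proposition~\ref{prop:exec} below. Nodes of a binary tree are words $\omega$ in the letters $\pm$. The children of $\omega$ are $\omega+$ and $\omega-$, and the root is the empty word $\varnothing$. Unless stated otherwise, $n=|\omega|$. Positive constants $c,C$ may change from line to line.

\subsection{Trees in the target space}

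A \emph{decision tree} with scales $r_n$ and margins $m_n\in(0,1]$ consists of sets $K_\omega=K_{\omega+}\cup K_{\omega-}\subset\HH$, unit vectors $\va_\omega$ and numbers $\xi_\omega$ such that
\[
\diam K_\omega\le r_n,\qquad \pm(\langle\f,\va_\omega\rangle-\xi_\omega)\ge m_nr_n\quad\text{for }\f\in K_{\omega\pm}.
\]
We always assume $r_n/2\le r_{n+1}\le r_n$, and we ignore words with empty $K_\omega$.

The tree is \emph{guided}, with slopes $\kappa_n\in(0,1]$, if there are $C^\infty$ curves $\Gamma_\omega:[-1,n+1]\to\HH$, each extending the curve of its parent, such that:
\begin{enumerate}
\item[(G1)] For $\f\in K_\omega$ and $s\in[n-1,n+1]$, the norms of $\f-\Gamma_\omega(s)$, $\Gamma_\omega'(s)$ and $\Gamma_\omega''(s)$ are at most $r_n$, and $\langle\f-\Gamma_\omega(s),\Gamma_\omega'(s)\rangle\ge\kappa_nr_n^2$.
\item[(G2)] $\langle\Gamma_\omega(s),\va_\omega\rangle=\xi_\omega$ for $s\in[n+\frac12,n+1]$.
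\end{enumerate}

\begin{lemma}\label{lem:guide}
Consider a decision tree with scales $\rho_n$ and margins $m_n$. In each of the following cases, the same sets $K_\omega$ form a guided tree with scales $r_n=C\rho_n$.
\begin{enumerate}
\item[(a)] $\rho_n=\rho_0\vartheta^n$ with $\frac12\le\vartheta<1$. The slopes are then $c$ and the margins are $cm_n$, where $c,C$ depend only on $\vartheta$.
\item[(b)] $d=\infty$, the set $K_\varnothing$ is relatively compact, $\rho_n\to0$, and $\rho_{n+1}\in\{\rho_n,\rho_n/2\}$. The slopes are then $c(n+1)^{-2}$ and the margins are $c(n+1)^{-2}m_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the hyperplane $\{\langle\cdot,\va_\omega\rangle=\xi_\omega\}$ is within $\rho_n$ of $K_\omega$. This is automatic if both children are nonempty, and otherwise we translate the hyperplane.

We choose points $\vc_\omega$ on the hyperplanes, unit vectors $\vb_\omega\perp\va_\omega$ and weights $\eta_n\in(0,1]$ such that, for $\f\in K_\omega$ and the parent $\omega'$ of $\omega$,
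\begin{equation}\label{eq:anchors}
\|\f-\vc_\omega\|\le C\rho_n,\quad\|\vc_\omega-\vc_{\omega'}\|\le C\eta_n\rho_n,\quad\|\vb_\omega-\vb_{\omega'}\|\le C\eta_n,\quad\sum_{k\ge n}\eta_k\rho_k\asymp\rho_n.
\end{equation}
In case (a), put $\eta_n=1$, let $\vc_\omega$ be the projection of a point of $K_\omega$ onto the hyperplane, and take any unit $\vb_\omega\perp\va_\omega$.

In case (b) we tilt the hyperplanes. If $n=0$ or $\rho_n<\rho_{n-1}$, put $\eta_n=1$ and pick $\vc^0_\omega\in K_\omega$. Otherwise put $\eta_n=(n+1)^{-2}$ and $\vc^0_\omega=\vc^0_{\omega'}$. Then $\|\f-\vc_\omega^0\|\le\rho_n$ on $K_\omega$, and the last relation in \eqref{eq:anchors} holds. Fix a unit vector $\vb^0$. By compactness and $d=\infty$, for each $\omega$ there is a unit vector $\ve$ orthogonal to $\va_\omega$ and $\vb^0$ such that $(n+1)^2|\langle\f,\ve\rangle|\le m_n\rho_n/2$ on $K_\varnothing$. Replace the hyperplane by
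\[
\{\langle\cdot,\va_\omega+(n+1)^2\ve\rangle=\xi_\omega\}.
\]
It separates the same sets with margin $m_n/(4(n+1)^2)$, and it passes within $3\rho_n(n+1)^{-2}$ of $\vc^0_\omega$. Let $\vc_\omega$ be the projection of $\vc^0_\omega$ onto it. Let $\vb_\omega$ be the normalization of $\vb^0-(n+1)^{-2}\langle\vb^0,\va_\omega\rangle\ve$, which is orthogonal to the new normal. Then \eqref{eq:anchors} holds.

Along each branch, define $\vc(s)$ and $\vb(s)$ as follows. They equal $\vc_\varnothing,\vb_\varnothing$ on $[-1,1]$ and $\vc_\omega,\vb_\omega$ on $[n+\frac12,n+1]$. On $[n,n+\frac12]$, $n\ge1$, they move along a segment and a shortest great-circle arc, respectively, following a fixed smooth step function. Fix a smooth $\varphi$ that equals 1 on $(-\infty,-2]$, equals 0 on $[2,\infty)$, and has $\varphi'<0$ in between. Put
\[
R(s)=\sum_{k\ge0}\eta_k\rho_k\varphi(s-k),\qquad\Gamma(s)=\vc(s)+MR(s)\vb(s),
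\]
with a constant $M\ge1$. Condition (G2) is immediate. On $[n,n+1]$, and also on $[-1,0]$ when $n=0$, we have
\[
R\asymp\rho_n,\qquad c\eta_n\rho_n\le-R'\le C\rho_n,\qquad |R''|\le C\rho_n,\qquad\|\vc'\|+R\|\vb'\|\le C|R'|.
\]
Since $\vb\perp\vb'$, it follows that for $\f\in K_\omega$
\begin{align*}
\langle\f-\Gamma,\Gamma'\rangle&=M^2R|R'|-MR\langle\vb,\vc'\rangle+\langle\f-\vc,\vc'+MR'\vb+MR\vb'\rangle\\
&\ge(cM^2-CM)\rho_n|R'|.
\end{align*}
For a large fixed $M$ this is at least $c\eta_n\rho_n^2$. The three norms in (G1) are $O(\rho_n)$. On $[n-1,n]$, $n\ge1$, we use the same estimates for the parent. This proves (G1).
\end{proof}

\subsection{Trees in the parameter space}

A \emph{layout} with scales $r_n$ and aspect ratios $\lambda_n$, where $\frac12\le\lambda_{n+1}/\lambda_n\le2$, is a family of unit-speed $C^\infty$ curves $\gamma_\omega:[0,\ell_\omega]\to\R^W$, called \emph{wires}. They are indexed either by all words or by all words up to some length. The \emph{tube} $T_\omega$ consists of the points
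\begin{equation}\label{eq:tube}
\w=\gamma_\omega(\tau)+\z,\qquad\z\perp\gamma'_\omega(\tau),
\end{equation}
with $\|\z\|<r_n$ for $\tau\le\ell_\omega/2$ (the narrow half) and $\|\z\|<5r_n$ for $\tau>\ell_\omega/2$ (the wide half). We require:
\begin{enumerate}
\item[(L1)] $\frac12\lambda_nr_n\le\ell_\omega\le2\lambda_nr_n$, $\ \|\gamma_\omega''\|\le1/(100r_n)$, $\ \|\gamma_\omega'''\|\le r_n^{-2}$ and $\int\|\gamma_\omega''\|\le\pi/2$. The wire is straight on $[0,r_n]$ and on $[\ell_\omega/2,\ell_\omega]$.
\item[(L2)] The children start at $\gamma_\omega(\ell_\omega)\pm3r_n\vv_\omega$ with tangent $\gamma_\omega'(\ell_\omega)$, where $\vv_\omega$ is a unit vector orthogonal to this tangent.
\item[(L3)] If two distinct words are not parent and child, and their longest common prefix has length $k$, then their tubes are at distance at least $r_k$.
\item[(L4)] Every bounded set meets only finitely many tubes.
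\end{enumerate}

The coordinates \eqref{eq:tube} are well defined. Indeed, take $r_n=1$ and $\tau_1>\tau$. By (L1),
\[
\langle\gamma(\tau_1)-\gamma(\tau),\gamma'(\tau)\rangle\ge0.8\min(\tau_1-\tau,50),
\]
while a normal vector $\z_1$ at $\tau_1$ with $\|\z_1\|<5$ has $|\langle\z_1,\gamma'(\tau)\rangle|\le5\min(\frac{\tau_1-\tau}{100},1)$. So later cross-sections lie strictly ahead of the normal hyperplane at $\tau$, and by symmetry earlier ones lie strictly behind it. This also shows that the tubes of a parent and a child meet only in their end faces. Differentiating \eqref{eq:tube} gives
\begin{equation}\label{eq:fermi}
\nabla\tau=\frac{\gamma'(\tau)}{1-\langle\gamma''(\tau),\z\rangle},\qquad\nabla\|\z\|^2=2\z.
\end{equation}

\subsection{The model}

\begin{prop}\label{prop:exec}
There are absolute constants $\Lambda_0,C$ with the following property. Suppose that a guided tree and a layout have the same scales $r_n$, and that at all depths of the layout
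\begin{equation}\label{eq:long}
\lambda_n\ge\Lambda_0\kappa_n^{-1}\ln(e/m_n).
\end{equation}
Then there is a normalized $C^\infty$ model $\Phi:\R^W\to\HH$ such that, for every $\f\in K_\varnothing$ and $h\in[0,1]$, there are times $0=t_0<t_1<\ldots$, one for each depth of the layout, with
\[
E_\f(t_n)\le2r_n,\qquad1\le t_{n+1}-t_n\le C\lambda_n^2/\kappa_n.
\]
The trajectory is stable up to each of these times.
\end{prop}

\begin{proof}
It suffices to construct a $C$-Lipschitz model that works for $h\le h_0$, with $h_0$ an absolute constant. We then replace $\Phi(\w)$ by $\Phi(\w/A)$ for a large constant $A$. We choose first a small constant $c_0$, then a small $h_0$ and a large $\Lambda_0$. Translate the layout so that $\gamma_\varnothing(r_0)=\mathbf 0$. Let $\mathcal T$ be the union of the tubes with nonempty $K_\omega$.

\medskip\noindent\textbf{Definition on the tubes.}
Choose smooth increasing bijections $\sigma_\omega:[0,\ell_\omega]\to[n,n+1]$ with $\sigma_\omega'\asymp\ell_\omega^{-1}$ and $|\sigma_\omega''|\le C\ell_\omega^{-2}$. We take $\sigma'_\omega=1/\ell_\omega$ on the second half of the wire, and $\sigma_\omega'=1/\ell_{\omega'}$ near $0$ if $\omega$ has a parent $\omega'$. This is possible because $\ell_\omega\asymp\ell_{\omega'}$. The \emph{clock} $s=\sigma_\omega(\tau)$ is then smooth across the joints, and the wide half is given by $s>n+\frac12$.

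Let $q(s)=c_0r_n^{-2}$ on $[n+\frac14,n+1]$. On $[n,n+\frac14]$, interpolate from the previous value by a fixed smooth step; for $n=0$ keep $q$ constant. Fix three more smooth functions:
\begin{itemize}
\item an even double well $V\ge0$, with $V(y)=(|y|-3)^2$ for $|y|\ge1$ and $V'(y)\le-y$ on $[0,2]$;
\item $\psi$ with values in $[0,1]$, equal to 1 on $[0.6,0.8]$ and to 0 outside $(0.55,0.85)$;
\item $\chi$ with values in $[0,1]$, equal to 0 on $[0,0.7]$ and to 1 on $[0.8,1]$.
\end{itemize}
On $T_\omega$ put $y=\langle\z,\vv_\omega\rangle/r_n$ and $\beta_n=c_0\kappa_n/2$, and define
\begin{align*}
S&=s-q(s)\big[\|\z\|^2+\chi(s-n)\,r_n^2\,(V(y)-y^2)\big],\\
\Phi(\w)&=\Gamma_\omega(S)+\beta_n\psi(s-n)\,r_ny\,\va_\omega.
\end{align*}
For small $c_0$ we have $s-0.01\le S\le s$. Near the entrance to the child $\omega\pm$, we have $\psi=0$ and the bracket equals $\|\z\mp3r_n\vv_\omega\|^2$. This matches the child's formula, so $\Phi$ is smooth in the interior of $\mathcal T$. By (G1) and (L1), on $T_\omega$
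\begin{equation}\label{eq:bounds}
\|D\Phi\|\le C,\qquad\|D^2\Phi\|\le C/r_n,\qquad\|\f-\Phi\|\le2r_n\quad(\f\in K_\omega).
\end{equation}
In particular, $\|\nabla L_\f\|\le Cr_n$ and $\|\nabla^2L_\f\|\le C$ on $T_\omega$ for $\f\in K_\omega$.

\medskip\noindent\textbf{Passage through one tube.}
Let $\f\in K_{\omega+}$; the other child is symmetric. Suppose that the trajectory is at the beginning of $T_\omega$ with $\|\z\|\le r_n/10$. We show that it enters $T_{\omega+}$ with the same property. Dividing both parameters and targets by $r_n$ preserves the dynamics, so we set $r_n=1$ and drop the indices. For a quantity $x$ along the trajectory, let $\dot x$ denote $dx/dt$ if $h=0$ and $(x(t+h)-x(t))/h$ otherwise. By (G1),
\[
g:=\langle\f-\Gamma(S),\Gamma'(S)\rangle\in[\kappa,1].
\]

While $s-n\le0.55$, Eq.~\eqref{eq:fermi} gives
\[
-\nabla L_\f=-2gq\,\z+\zeta\gamma'(\tau),\qquad\zeta=\frac{g\,(1-q'\|\z\|^2)\,\sigma'}{1-\langle\gamma'',\z\rangle}\in\Big[\frac{c\kappa}\lambda,\frac C\lambda\Big].
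\]
A GD step therefore multiplies $\z$ by $1-2hgq$ at fixed $\tau$, and then moves the point by $h\zeta\gamma'(\tau)$. By \eqref{eq:fermi}, this short move changes $\|\z\|$ by at most $h\zeta$ and increases $\tau$ by an amount in $[h\zeta/2,2h\zeta]$. Since $2gq\ge c_0\kappa/2$ and $\lambda\ge\Lambda_0/\kappa$, the bound $\|\z\|\le1/10$ is preserved. For GF, $\|\z\|$ does not increase at all. In both cases
\begin{equation}\label{eq:clock}
c\kappa\lambda^{-2}\le\dot s\le C\lambda^{-2}.
\end{equation}

In the wide half, write $\z=y\vv+\z_\perp$. Here $\tau,y,\z_\perp$ are Cartesian coordinates and $q=c_0$. Put $\Delta=\langle\f,\va\rangle-\xi$, so that $m\le\Delta\le1$. By (G2),
\[
L_\f=\tfrac12\|\f-\Gamma(S)\|^2-\beta\psi y\Delta+\tfrac12\beta^2\psi^2y^2.
\]
The following equations thus hold exactly, for both GF and GD:
\begin{align}
\dot s&=\ell^{-2}\big[g\,(1-c_0\chi'\,(V(y)-y^2))+\beta\psi'y\,(\Delta-\beta\psi y)\big],\label{eq:s}\\
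\dot\z_\perp&=-2c_0g\,\z_\perp,\label{eq:z}\\
\dot y&=-By+\beta\psi\Delta,\qquad B=c_0g\big[2(1-\chi)+\chi V'(y)/y\big]+\beta^2\psi^2.\label{eq:y}
\end{align}
For small $c_0$ we have $|B|\le1$, and the bracket in \eqref{eq:s} lies in $[\kappa/2,2]$. So \eqref{eq:clock} continues to hold. If $3.5\le|y|\le4$, then $B|y|\ge c_0\kappa>\beta$, so $|y|$ decreases. Since the steps are short, $|y|\le4$ throughout.

By \eqref{eq:clock}, the clock spends time at least $c\lambda^2$ in any interval of length $0.05$. By \eqref{eq:long},
\begin{equation}\label{eq:enough}
\kappa\lambda^2\ge\Lambda_0^2\kappa^{-1}\ln(e/m)\ge\Lambda_0^2\ln\frac e{\kappa m}.
\end{equation}
Put $y_*=\beta m$. For large $\Lambda_0$, Eq.~\eqref{eq:enough} shows that exponential growth or decay at a rate of at least $c_0\kappa/2$, sustained over such an interval, produces a factor of at least $100/y_*$. The trajectory now passes through four phases.
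\begin{enumerate}
\item \emph{Reading the answer}, $s-n\in[0.6,0.7]$. Whenever $\psi=1$, Eq.~\eqref{eq:y} and $|B|\le1$ give
\begin{equation}\label{eq:compare}
\dot y\ge-B(y-y_0)\qquad\text{for every }y_0\in[0,y_*].
\end{equation}
In this phase $B\ge2c_0\kappa$. Taking $y_0=y_*$, we see that $(y_*-y)_+$ decays at least at this rate. At the end of the phase, $y\ge y_*/2$.
\item \emph{Forming the double well}, $s-n\in[0.7,0.8]$. By \eqref{eq:compare} with $y_0=y_*/2$, and since $1-hB\ge0$, the bound $y\ge y_*/2$ persists.
\item \emph{Amplification}, $s-n\in[0.8,0.9]$. Now $\chi=1$. For $0<y\le2$ we have $\dot y\ge(c_0g-\beta^2)y\ge c_0\kappa y/2$. Hence $y$ reaches 2 during this phase, and afterwards it stays above $3/2$.
\item \emph{Centering}, $s-n\in[0.9,1]$. Now $\psi=0$ and $\dot y=-2c_0g(y-3)$. Together with \eqref{eq:z}, this gives $\|\z-3\vv\|\le1/20$ for all $s-n\ge0.95$.
\end{enumerate}
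So the trajectory enters $T_{\omega+}$ within $r_n/20\le r_{n+1}/10$ of its wire. Let $t_n$ be the time of entry into the tube of depth $n$. Induction, \eqref{eq:bounds} and \eqref{eq:clock} give the claimed estimates.

The same analysis shows that, while the trajectory is in $T_\omega$, the open ball of radius $r_n/3$ around it is contained in the tubes of the branch of $\f$. Each step stays in this ball, and the Hessian of $L_\f$ is bounded there. Taylor's formula then gives stability for $h\le h_0$.

\medskip\noindent\textbf{Extension to $\R^W$.}
For $a>0$, let $\mathcal T_a$ be the set of points $\w\in T_\omega\subset\mathcal T$, over all $\omega$, for which the open ball of radius $ar_n$ about $\w$ lies in $\mathcal T$. The trajectories above lie in $\mathcal T_{1/3}$. By (L3) and $r_{n-1}\le2r_n$, the $r_n/10$-neighborhood of $\mathcal T_{1/3}\cap T_\omega$ lies in $\mathcal T_{1/10}$. By (L4), the closure of $\mathcal T_{1/3}$ therefore lies in the interior $O$ of $\mathcal T_{1/10}$.

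The map $\Phi$ is $C$-Lipschitz on $\mathcal T_{1/10}$. Indeed, take points $\w\in T_\omega$ and $\widetilde\w\in T_{\widetilde\omega}$ of this set, and let $k$ be the length of the longest common prefix of the two words. By \eqref{eq:bounds}, $\|\Phi(\w)-\Phi(\widetilde\w)\|\le5r_k$. This suffices if $\|\w-\widetilde\w\|\ge r_k/10$. Otherwise, (L3) shows that the words coincide or are parent and child, so one of them has length $k$. The segment $[\w,\widetilde\w]$ then lies in $\mathcal T$, and we use $\|D\Phi\|\le C$.

By the theorem of \citet{kirszbraun}, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. Let $\Psi$ be such an extension of $\Phi|_{\mathcal T_{1/10}}$. Take a locally finite smooth partition of unity $(\phi_j)_{j\ge1}$ with compact supports, each either contained in $O$ or disjoint from the closure of $\mathcal T_{1/3}$. In the first case put $\Psi_j=\Psi$. In the second, let $\Psi_j$ be a mollification of $\Psi$ with $\|\Psi_j-\Psi\|_\infty\|\nabla\phi_j\|_\infty\le2^{-j}$. The map $\sum_j\phi_j\Psi_j$ is $C^\infty$ and equals $\Phi$ near $\mathcal T_{1/3}$. Its differential is
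\[
\sum_j\phi_jD\Psi_j+\sum_j(\Psi_j-\Psi)\otimes\nabla\phi_j,
\]
which has norm at most $C+1$. This is the required model.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\textbf{The decision tree.}
Choose $a$ with $\mu([-a,a]^d)\ge1-\delta/2$. Shift the cube $[-2a,2a]^d$ by a uniformly random vector from $[-a,a]^d$, and bisect it repeatedly along the coordinates in cyclic order. The boxes of depth $n$ have diameter at most $\rho_n=8a\sqrt d\,2^{-n/d}$. They are bisected by at most $2^{n/d}$ parallel hyperplanes. A fixed point is within $m_n\rho_n$ of one of these with probability at most $8\sqrt d\,m_n$. For an integer $N\ge0$, put
\begin{equation}\label{eq:margins}
m_n=\frac{\delta}{64\sqrt d\,(1+|n-N|)^2}.
\end{equation}
The probabilities sum to less than $\delta/2$. By Fubini's theorem, for some shift the points of $[-a,a]^d$ that respect all margins form a set $K$ with $\mu(K)\ge1-\delta$. Intersecting $K$ with the boxes gives a decision tree. By Lemma~\ref{lem:guide}(a), it is guided with scales $r_n=r_02^{-n/d}$, slopes $c$ and margins $cm_n$, where $r_0$ and $c$ do not depend on $N$. In this section we take $N=0$.

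\medskip\noindent\textbf{The layout.}

\begin{lemma}\label{lem:layout}
Suppose that $r_n/2\le r_{n+1}\le r_n$ and $\sum_n2^{n/(W-1)}r_n=\infty$. For every sufficiently large $\Lambda$ there is an infinite layout in $\R^W$ with scales $r_n$ and $\lambda_n=\Lambda2^{n/(W-1)}$.
\end{lemma}
\begin{proof}
Write $\R^W=\R\times\R^{W-1}$, call the first coordinate $u$, and let $\ve_1,\ldots,\ve_{W-1}$ be the standard basis of the second factor. Let $i(n)\in\{1,\ldots,W-1\}$ be congruent to $n$ modulo $W-1$. For a word $\omega$ of length $n$, list the letters $\omega_j$ with $j\equiv n\pmod{W-1}$. Read them as binary digits, with $+$ as 1 and the earliest letter most significant. This gives an integer $0\le I(\omega)\le2\cdot2^{n/(W-1)}$, with $I(\varnothing)=0$.

The wires of depth $n$ are graphs over the slab $u_n\le u\le u_{n+1}=u_n+\lambda_nr_n$. Their starting points are given by (L2) with $\vv_\omega=\ve_{i(n+1)}$. The wire $\omega$ is parallel to the $u$-axis, except over the second eighth of its slab. There it moves by $100r_nI(\omega)\ve_{i(n)}$, following a fixed monotone smooth step. Its slope is $O(1/\Lambda)$, and (L1) holds for large $\Lambda$. Each tube lies in its own slab and $u_n\to\infty$, which gives (L4).

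It remains to check (L3). If one word is a prefix of the other, slab $k+1$ separates the tubes. Otherwise, extend both words to infinite branches, the first having $+$ and the second $-$ as letter $k+1$. Let $Y(u)$ and $\widetilde Y(u)$ be their coordinates in the direction $\ve_{i(k+1)}$.

At the beginning of slab $k+1$ we have $Y-\widetilde Y=6r_k$. Over the first quarter of this slab the difference grows by $100r_{k+1}$. Afterwards it changes only at depths $n\equiv k+1\pmod{W-1}$. At such a depth it first drops by at most $6r_{n-1}$ at the joint. It then grows by at least $100r_n\ge50r_{n-1}$, because the first branch has the larger value of $I$. Thus $Y-\widetilde Y\ge6r_k$ for $u\ge u_{k+1}$, and $Y-\widetilde Y\ge50r_k$ beyond the first quarter of slab $k+1$.

Suppose that two points of the tubes are at distance less than $r_k$. The corresponding points of the wires are then within $11r_k$ of each other. If one of them lies over the first quarter of slab $k+1$, then both belong to narrow halves in this slab, and so they are within $3r_k$. This contradicts $Y-\widetilde Y\ge6r_k$ and the slope bound.

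Otherwise we use $Y-\widetilde Y\ge50r_k$. Over a $u$-interval of length $11r_k$, the function $\widetilde Y$ varies by at most $3r_k+O(r_k/\Lambda)$. Indeed, each of its jumps $3r_n$, except the first, is preceded within the interval by a whole slab of thickness at least $\Lambda r_n$. So the two points of the wires are more than $40r_k$ apart, which is again a contradiction.
\end{proof}

\noindent\textbf{The rate.}
Lemma~\ref{lem:layout} applies because $W-1<d$. The right-hand side of \eqref{eq:long} is $O(\ln(n+2))$, so \eqref{eq:long} holds for large $\Lambda$. Proposition~\ref{prop:exec} gives a model with $t_n\to\infty$ and $1+t_{n+1}\le C4^{n/(W-1)}$. For $t_n\le t<t_{n+1}$ we conclude that
\[
L_\f(t)\le2r_n^2=2r_0^2\,4^{-n/d}\le C(1+t)^{-(W-1)/d}.
\]

\section{Proof of Theorem \ref{th:horizon}}\label{app:horizon}

\textbf{Part (b).}
Put $\epsilon=\sqrt{2\eta}\,T^{-W/(2(d-W))}$ and $R=B\sqrt{T+1}$. By \eqref{eq:length}, the targets in question lie within $\epsilon$ of $\Phi(U_R)$. They are therefore covered by $(1+2R/\epsilon)^W$ balls of radius $2\epsilon$. The total volume is $O(B^WT^{W/2}\epsilon^{d-W})=O(B^W\eta^{(d-W)/2})$.

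\medskip\noindent\textbf{Part (a).}
Take the guided tree of Appendix~\ref{app:main}, with parameter $N$ in \eqref{eq:margins}. We lay out the words of length at most $N$ as a $W$-dimensional H-tree \citep{mead}, with gaps that depend on the depth. Put $J=\lfloor(N-n)/W\rfloor$ and define lengths $H_n$ backwards by
\begin{equation}\label{eq:htree}
H_n=\Lambda r_n+\sum_{j=1}^{J}H_{n+jW}.
\end{equation}
With $x=2^{1-W/d}\in(1,2)$, the solution is $H_n=\lambda_nr_n$, where
\[
\lambda_n=\Lambda\Big(1+\frac12\sum_{j=1}^Jx^j\Big)\asymp\Lambda\,2^{(N-n)(1/W-1/d)},\qquad1\le\frac{\lambda_n}{\lambda_{n+1}}\le2.
\]
The right-hand side of \eqref{eq:long} is $O(\ln(N-n+2))$. So \eqref{eq:long} holds for a large $\Lambda$ that does not depend on $N$.

Let $\ve_n$ denote the standard basis vector of $\R^W$ whose index is congruent to $n$ modulo $W$. Put $\vx_\omega=\sum_{j=1}^n\omega_jH_j\ve_j$. Assign to $\omega$ the segment from $\vx_{\omega'}$ to $\vx_\omega$, where $\omega'$ is the parent. Assign to the root the segment from $-H_0\ve_0$ to $\mathbf 0$.

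The wire $\omega$ ends on its segment, at distance $Ar_n$ before $\vx_\omega$, and $\vv_\omega=\ve_{n+1}$. The child $\omega\pm$ starts as prescribed by (L2), continues straight to $\vx_\omega\pm3r_n\ve_{n+1}$, and then follows its own segment. We round this right angle by a fixed smooth convex arc, scaled by $Ar_n/2$. For a large absolute constant $A$, and then a large $\Lambda$, condition (L1) holds. Each tube lies within $O(Ar_n)$ of its segment. Condition (L4) is trivial.

To check (L3), let $\nu$ be the longest common prefix, of length $k$, and consider the coordinate $\langle\w-\vx_\nu,\ve_{k+1}\rangle$. It is at least $2r_k$ on $T_{\nu+}$ and at most $-2r_k$ on $T_{\nu-}$, which settles the case of siblings. In every other case, one of the words has length at least $k+2$. Say it begins with $\nu+$. By \eqref{eq:htree}, the coordinate is at least $\Lambda r_{k+1}$ on its segment. The other word is $\nu$ or begins with $\nu-$, so the coordinate is nonpositive on its segment. For large $\Lambda$, the tubes are at least $r_k$ apart.

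Proposition~\ref{prop:exec} now gives
\[
E_\f(0)\le2r_0,\qquad L_\f(t_N)\le2r_0^2\,4^{-N/d},\qquad t_N\le C\sum_{n<N}\lambda_n^2\le C_14^{N(d-W)/(Wd)}.
\]
Take the largest $N$ for which the last bound is at most $T$, or $N=0$ if there is none. Then $t_N\le T$ and $4^{-N/d}\le CT^{-W/(d-W)}$.

\section{Proof of Theorem \ref{th:entropy}}\label{app:entropy}

We need to turn covers by $2^n$ balls into a single decision tree that attains the same accuracy, up to a constant factor, after only slightly more than $n$ queries. We use quantized Gaussian projections, as in \citet{datar}, and read them through an alphabetic code.

\medskip\noindent\textbf{Random measurements.}
Fix a small $\eta>0$ and then a large $B$. For $k\ge1$ put
\[
B_k=\lceil B(1+\eta)^k\rceil,\qquad p_k=\lceil\eta^2B_k\rceil,\qquad P_k=p_1+\cdots+p_k,\qquad\epsilon_k^*=\epsilon_{B_k}.
\]
Then $P_k\le8\eta B_k\le8p_k/\eta$. Let $\mathcal C_k$ be an $\epsilon_k^*$-net for $K$ with at most $2^{B_k}$ points, and let $\vc_k(\f)$ be the first point of $\mathcal C_k$ nearest to $\f$.

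Let $G_k:\HH\to\R^{p_k}$ be a random linear map whose rows are standard Gaussian vectors in a nonzero subspace that contains $\mathcal C_k$ and has dimension at most $2^{B_k}$. Let $\mathbf u_k$ be uniform in $[0,1]^{p_k}$. All rows and all $\mathbf u_k$ are independent. Put
\[
Z_k(\f)=\lfloor G_k\f/\epsilon_k^*+\mathbf u_k\rfloor\in\mathbb Z^{p_k}.
\]
For a fixed $\f\in K$ and a constant $A$, consider three conditions:
\begin{enumerate}
\item[(i)] $\sum_{j\le k}\|G_j(\f-\vc_k(\f))\|^2/(\epsilon_j^*)^2\le4P_k$.
\item[(ii)] $\|G_k(\vc-\vc')\|>5\sqrt{P_k}\,\epsilon_k^*$ for all $\vc,\vc'\in\mathcal C_k$ with $\|\vc-\vc'\|>A\epsilon_k^*$.
\item[(iii)] Each coordinate of $G_k\f/\epsilon_k^*+\mathbf u_k$ is at distance at least $4^{-B_k}$ from $\mathbb Z$, and each row of $G_k$ has norm at most $4^{B_k}$.
\end{enumerate}
The sum in (i) consists of $P_k$ squares of independent centered Gaussians with variances at most 1. By Chebyshev's inequality, (i) fails with probability at most $1/P_k$. A standard Gaussian vector in $\R^p$ has norm at most $x\sqrt p$ with probability at most $(Cx)^p$. So (ii) fails with probability at most $4^{B_k}(C/(A\sqrt\eta))^{p_k}$, which is at most $2^{-B_k}$ for a large $A=A(\eta)$. By the uniformity of $\mathbf u_k$ and Markov's inequality, (iii) fails with probability at most $3p_k4^{-B_k}$.

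For large $B$, these probabilities sum over $k$ to less than $\delta/2$. By Fubini's theorem, we can fix all $G_k$ and $\mathbf u_k$, with nonzero rows, so that (i)--(iii) hold for every $k$ on a Borel set $K_1\subset K$ with $\mu(K_1)\ge1-\delta/2$.

\medskip\noindent\textbf{Accuracy and number of outcomes.}
Suppose that $\f,\f'\in K_1$ and $Z_k(\f)=Z_k(\f')$. Then $\|G_k(\f-\f')\|\le\sqrt{p_k}\,\epsilon_k^*$. By (i), $\|G_k(\vc_k(\f)-\vc_k(\f'))\|\le5\sqrt{P_k}\,\epsilon_k^*$, and so by (ii)
\begin{equation}\label{eq:cell}
\|\f-\f'\|\le(A+2)\epsilon_k^*.
\end{equation}

Call $(Z_1(\f),\ldots,Z_k(\f))\in\mathbb Z^{P_k}$ the \emph{$k$-history} of $\f$. By (i), it lies within $3\sqrt{P_k}$ of a point determined by $\vc_k(\f)$. A ball of radius $3\sqrt P$ in $\R^P$ contains at most $(3.5\sqrt{2\pi e})^P\le2^{4P}$ lattice points. Hence at most $2^{B_k+4P_k}$ different $k$-histories occur on $K_1$.

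For each $k$, discard the histories whose preimage in $K_1$ has measure less than $2^{-B_k-5P_k}$. This removes measure at most $\sum_k2^{-P_k}$, which is less than $\delta/2$ for large $B$. Let $K'$ be the remaining set.

\medskip\noindent\textbf{The decision tree.}
We determine the coordinates of $Z_1,Z_2,\ldots$ one after another by comparing them with integers. Each comparison is a half-space query. Given the earlier coordinates, the next one has a finitely supported conditional distribution under $\mu|_{K_1}$.

For any finitely supported distribution on the integers, there is a comparison tree that identifies each value of probability $\pi>0$ in at most $\log_2(1/\pi)+2$ comparisons \citep{gilbert}. We use this tree. If only one value is possible, we make one redundant comparison. The conditional probabilities telescope, so the $k$-history of any $\f\in K'$ is determined after at most
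\[
B_k+5P_k+2P_k\le(1+56\eta)B_k
\]
queries.

Let $K_\omega$ be the set of points of $K'$ whose first answers form the word $\omega$. For large $n$, take the largest $k$ with $(1+56\eta)B_k\le n$. If $\eta$ is small in terms of $\theta$, then $B_k\ge(1-\theta)n$. By \eqref{eq:cell},
\[
\diam K_\omega\le C\epsilon_{\lfloor(1-\theta)n\rfloor}.
\]
Enlarging $C$ makes this true for all $n$.

Each coordinate takes at least one query. So a query about $Z_k$ with $k\ge2$ occurs at a depth $n\ge p_{k-1}$, and in all cases $B_k\le C(n+1)$. By (iii), the points of $K'$ are at distance at least
\[
16^{-B_k}\epsilon_k^*\ge32^{-B_k}\epsilon_0\ge2^{-C(n+1)}
\]
from the hyperplane of this query. We have thus obtained a decision tree with scales $\rho_n\asymp\epsilon_{\lfloor(1-\theta)n\rfloor}$ and margins $2^{-C(n+1)}$.

\medskip\noindent\textbf{The rate.}
If $d<\infty$, we can take $\rho_n$ geometric. If $d=\infty$, we round $\rho_n$ up to powers of two. In either case, Lemma~\ref{lem:guide} gives a guided tree with
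\[
r_n\asymp\epsilon_{\lfloor(1-\theta)n\rfloor},\qquad\kappa_n\ge c(n+1)^{-2},\qquad\ln(e/m_n)\le C(n+1).
\]
Nothing so far depends on $W$.

Since $2^{n/W}\epsilon_n\to\infty$, Lemma~\ref{lem:layout} applies. The right-hand side of \eqref{eq:long} is $O((n+1)^3)$, so \eqref{eq:long} holds for large $\Lambda$. Proposition~\ref{prop:exec} gives a model with $t_n\le C_W(n+1)^24^{n/(W-1)}$, uniformly in $\f\in K'$ and $h$. For all large $t$, the integer $n=\lceil(1-\theta)\frac{W-1}2\log_2t\rceil$ therefore satisfies $t_n\le t$. Hence
\[
E_\f(t)\le2r_n\le C\epsilon_{\lfloor(1-\theta)^2\frac{W-1}2\log_2t\rfloor}.
\]
Replacing $\theta$ by $\theta/2$ completes the proof.

\end{document}
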